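# A Short Proof of the Error Bound for Memory-Efficient Distributed Unlearning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Server-side unlearning removes a user from a federated model by recombining the updates stored during training. Lang, Helvits, and Shlezinger proposed *memory-efficient distributed unlearning (MEDU)*, which stores these updates in compressed form. Their main theorem states that compression preserves the mean deviation from the retrained model and adds an explicitly bounded term to its mean square. We give a short, self-contained proof in the same stochastic model. The deviation splits into three orthogonal parts, caused by training, user selection, and decoding, and each part has an elementary estimate. The main inequality turns out to be an equality, the explicit bounds improve, and the asymptotic guarantee extends to all square-summable step sizes. We also correct misprints in the original statement.

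**Index Terms**—Federated unlearning, lossy compression, user selection, orthogonal decomposition.

## I. Introduction

A model trained by federated learning may later have to be cleared of one participant's contribution. If the other participants are no longer available, the server must work from its record of their past updates. That record grows with the number of users, rounds, and parameters, so it is natural to compress it and ask how much accuracy is lost.

Huynh et al. [2] studied unlearning from stored updates and bounded the distance to the retrained model by a quantity that may grow exponentially with the number of rounds. Lang, Helvits, and Shlezinger [1] introduced MEDU, which combines user selection, differential thresholding, and dithered lattice quantization [3], [4]. Their main result [1, Thm. IV.3], made explicit by [1, Thms. IV.1–IV.2], controls the first two moments of the deviation from retraining.

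The proof in [1] is the only one we know of. It splits the compression error twice, losing a factor of two each time, and applies finite-population variance formulas to the pieces. It then expands the non-compressed error over all pairs of users and rounds, and treats the limit by a separate analysis of a double series.

We start from the last step of that proof, where conditioning shows that the compression error is uncorrelated with the non-compressed error. Conditioning from the outset removes most of the computation. This note contributes the following.

- **Compression error.** Selection and decoding errors are orthogonal, and so are the selection errors of different rounds. Symmetry determines the covariance of the selection, and no assumption on gradient correlations is needed.
- **Non-compressed error.** The bound of [1] is a weighted average of two simpler bounds. For non-increasing step sizes, each comes from one triangle inequality. A short supplement covers arbitrary step sizes.
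- **Main theorem.** The two mean squared errors add exactly. They converge for square-summable step sizes and bounded thresholds.

The tools are standard. Describing user selection by the covariance of random aggregation weights follows Fraboni et al. [5]. Separating a stochastic gradient into drift and noise goes back to stochastic approximation [6]. The estimate used for the limit is the usual one for nearly orthogonal sequences; see, e.g., [7].

Sections II and III recall the learning model and MEDU. Section IV states the results, Section V concludes, and the Appendix contains the remaining proofs.

For a random vector we write $\|\boldsymbol x\|_{\mathbb E}:=(\mathbb E\|\boldsymbol x\|^2)^{1/2}$, and we call $\boldsymbol x,\boldsymbol y$ *orthogonal* if $\mathbb E\langle\boldsymbol x,\boldsymbol y\rangle=0$. This holds whenever $\boldsymbol x$ is $\mathcal F$-measurable and $\mathbb E[\boldsymbol y\mid\mathcal F]=0$ for some $\sigma$-field $\mathcal F$.

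## II. System Model

### A. Distributed Learning

There are $U\ge3$ users, and user $u$ has an empirical risk $\mathcal L_u$ on $\mathbb R^M$. In round $t$ it draws a uniform sample $\xi_t^u$ from its data. Given a starting point $\boldsymbol w_0$ and deterministic step sizes $\eta_t\ge0$, training follows

$$
\boldsymbol w_{t+1}=\boldsymbol w_t-\frac{\eta_t}{U}\sum_{u=1}^U\boldsymbol g_t^u,\qquad \boldsymbol g_t^u:=\nabla\mathcal L_u(\boldsymbol w_t;\xi_t^u).
$$

### B. Distributed Unlearning

After round $T$, a user $\tilde u$ is removed. From here on, sums over $u$ run over the $N:=U-1$ retained users, and sums over rounds run over $0,\dots,T$ unless indicated otherwise.

The *train-from-scratch* model starts at $\boldsymbol w_0^\star=\boldsymbol w_0$ and uses the gradients $\boldsymbol g_t^{\star u}:=\nabla\mathcal L_u(\boldsymbol w_t^\star;\xi_t^u)$. The *non-compressed unlearned* model reuses the stored gradients. These two models are

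$$
\boldsymbol w^\star_{T+1}=\boldsymbol w_0-\sum_t\frac{\eta_t}{N}\sum_u\boldsymbol g_t^{\star u},\qquad
\boldsymbol w'_{T+1}=\boldsymbol w_0-\sum_t\frac{\eta_t}{N}\sum_u\boldsymbol g_t^{u}.
\tag{1}
$$

## III. Compressed Distributed Unlearning

MEDU [1] cuts each gradient into $M/L$ blocks of length $L$ and uses three mechanisms.

*1) User selection.* In each round the server draws $\bar U$ of the $U$ users uniformly, with or without replacement, where $2\le\bar U\le U$. Only their gradients are stored. Let $p_t^u$ be the share of user $u$ among the draws of round $t$ that differ from $\tilde u$. With replacement, the unlearning rule is undefined if every draw equals $\tilde u$, so we condition each round on this not happening.

*2) Quantization.* A quantized block $\boldsymbol x$ is decoded as $Q(\boldsymbol x+\boldsymbol d)-\boldsymbol d$. Here $Q$ rounds to the nearest point of a lattice, barring overload, and the dither $\boldsymbol d$ is uniform on the Voronoi cell of the origin. The error is minus the residue of $\boldsymbol x+\boldsymbol d$ modulo the lattice. Translation preserves the uniform distribution modulo the lattice, and the cell is symmetric. Hence, for every fixed $\boldsymbol x$, the error is uniform on the cell [3], [4]. It has mean zero, and we denote its mean squared norm by $\sigma^2$.

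*3) Differential thresholding.* A block is skipped if its distance from the last block quantized for the same user and position is below a preset threshold $\delta_t$. The decoder then reuses the earlier value. The error is a vector of norm below $\delta_t$, which does not depend on the dithers, plus a quantization error. Its mean squared norm is therefore at most $\delta_t^2+\sigma^2$.

Let $\boldsymbol e_t^u$ be the error in the decoded gradient, with blocks $\boldsymbol e^u_{t,m}$, and set it to zero for unselected users. The *compressed unlearned* model [1, Eq. (16)] is

$$
\boldsymbol w''_{T+1}=\boldsymbol w_0-\sum_t\eta_t\sum_u p_t^u\,(\boldsymbol g_t^u+\boldsymbol e_t^u).
\tag{2}
$$

## IV. Theoretical Evaluation

The theorems below carry the same numbers as their counterparts in [1].

### A. Assumptions

We work in the stochastic model of [1], which treats the error of a skipped block as additive noise. As stipulated in the opening paragraph of the appendix of [1], the samples, selections, dithers, and thresholding noise are mutually independent families. The members of each of the first three families are also independent.

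- **AS1.** The quantizer is never overloaded: the nearest lattice point is always a codeword.
- **AS2.** The thresholding noise $\boldsymbol e^{\rm th}_{t,u,m}$, whose mean squared norm is at most $\delta_t^2+\sigma^2$ as computed above, has mean zero and is orthogonal across users. There are $C>0$ and $\zeta>1$ with $|\mathbb E\langle\boldsymbol e^{\rm th}_{t,u,m},\boldsymbol e^{\rm th}_{t',u,m}\rangle|\le C|t-t'|^{-\zeta}$ for $t\ne t'$.
- **AS3.** Both $\|\nabla\mathcal L_u(\boldsymbol w_t)\|$ and $\|\nabla\mathcal L_u(\boldsymbol w_t^\star)\|$ are at most $a_t$, where $(a_t)$ is deterministic and non-increasing.
- **AS4.** There are $B>0$ and $\beta>1$ such that $|\mathbb E\langle\boldsymbol g_t^u,\boldsymbol g_{t'}^u\rangle|$ and $|\mathbb E\langle\boldsymbol g_t^{\star u},\boldsymbol g_{t'}^{\star u}\rangle|$ are at most $B|t-t'|^{-\beta}$ for $t\ne t'$.
- **AS5.** Both $\|\boldsymbol g_t^u\|_{\mathbb E}$ and $\|\boldsymbol g_t^{\star u}\|_{\mathbb E}$ are at most $G$.

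In [1], $a_t$ is a power law, and AS4 also restricts correlations between the two trajectories. We need neither restriction. AS5 is displayed there for $\boldsymbol w_t$ and applied to both trajectories.

We abbreviate

$$
H:=\sum_t\eta_t^2,\qquad D:=\sum_t\eta_t^2(\delta_t^2+\sigma^2),
$$

$$
K_\gamma:=\sum_{t\ne t'}\frac{\eta_t\eta_{t'}}{|t-t'|^\gamma},\qquad R:=\sum_{t\ne t'}\eta_t\eta_{t'}a_ta_{t'}.
$$

### B. Compression Analysis

Selection enters through a single number $s$, defined by

$$
q:=\mathbb E\sum_u(p_t^u)^2,\qquad s:=\frac{Nq-1}{N-1}.
$$

The corresponding constant in [1] is $S=\frac1{\bar U-1}$ with replacement and $S=\frac{U-\bar U}{(\bar U-1)(U-2)}$ without.

**Theorem IV.1.** *Assume AS1, AS2, and AS5. Conditionally on all the samples, $\boldsymbol w'_{T+1}-\boldsymbol w''_{T+1}$ has mean zero. Moreover,*

$$
{\rm Var}^{(T)}_{\rm MEDU}:=\|\boldsymbol w'_{T+1}-\boldsymbol w''_{T+1}\|_{\mathbb E}^2
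\le sG^2H+\frac ML\Big[\Big(s+\frac1N\Big)D+\frac{CK_\zeta}{N}\Big],
\tag{3}
$$

*where $s\le S$ without replacement and $s\le2S$ with replacement.*

*Proof:* See Appendix A. ∎

In both cases (3) is, term by term, at most the bound of [1, Thm. IV.1], namely

$$
2S\,(G^2H+BK_\beta)+\frac{4M}{L}\Big(S+\frac1N\Big)(D+CK_\zeta).
$$

### C. Convergence Bound

*1) Non-Compressed Analysis:* We first compare the two models in (1).

**Theorem IV.2.** *Assume AS3–AS5. Then*

$$
{\rm MI}^{(T)}_{\rm FU}:=\mathbb E[\boldsymbol w^\star_{T+1}-\boldsymbol w'_{T+1}]
=\sum_t\frac{\eta_t}N\sum_u\mathbb E\big[\nabla\mathcal L_u(\boldsymbol w_t)-\nabla\mathcal L_u(\boldsymbol w_t^\star)\big],
\tag{4}
$$

*and ${\rm MII}^{(T)}_{\rm FU}:=\|\boldsymbol w^\star_{T+1}-\boldsymbol w'_{T+1}\|_{\mathbb E}^2$ satisfies*

$$
{\rm MII}^{(T)}_{\rm FU}\le4G^2H+4\min\Big\{BK_\beta,\ \frac{NR}{N-1}\Big\}\le4G^2H+4R+\frac{4BK_\beta}{N}.
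\tag{5}
$$

*Proof:* See Appendix B. ∎

For $a_t=A(t+\nu)^{-\alpha}$, the last expression in (5) is exactly the bound reached in [1, App. B]. The printed statement in [1] has an extra factor $\eta_t$ in the middle term, and its AS3 places the bound $A(t+\nu)^{-\alpha}$ on the squared norm. Both are misprints: Appendix C shows that the statement is false if either is kept. The squared form of AS3 is covered by taking $a_t=\sqrt A\,(t+\nu)^{-\alpha/2}$. Equation (4) also corrects a sign and restores an expectation.

*2) Compressed Analysis:* The main theorem now follows, with equality in place of the inequality of [1].

**Theorem IV.3.** *Assume AS1–AS5. Then*

$$
\mathbb E[\boldsymbol w^\star_{T+1}-\boldsymbol w''_{T+1}]={\rm MI}^{(T)}_{\rm FU},
$$

$$
{\rm MII}^{(T)}_{\rm MEDU}:=\|\boldsymbol w^\star_{T+1}-\boldsymbol w''_{T+1}\|^2_{\mathbb E}={\rm MII}^{(T)}_{\rm FU}+{\rm Var}^{(T)}_{\rm MEDU}.
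$$

*In particular, ${\rm MII}^{(T)}_{\rm MEDU}$ is at most the sum of the bounds (3) and (5).*

*Proof:* The vector $\boldsymbol w^\star_{T+1}-\boldsymbol w'_{T+1}$ is a function of the samples. Given the samples, $\boldsymbol w'_{T+1}-\boldsymbol w''_{T+1}$ has mean zero by Theorem IV.1. It therefore adds nothing to the mean and is orthogonal to the first vector. ∎

*3) Asymptotic Regime:* The same estimates give convergence as the number of rounds grows.

**Corollary IV.1.** *Assume AS1, AS2, AS4, AS5, and $\sum_{t=0}^\infty\eta_t^2(1+\delta_t^2)<\infty$. Then ${\rm Var}^{(T)}_{\rm MEDU}$, ${\rm MII}^{(T)}_{\rm FU}$, and ${\rm MII}^{(T)}_{\rm MEDU}$ have finite limits as $T\to\infty$.*

*Proof:* Since $2\eta_t\eta_{t'}\le\eta_t^2+\eta_{t'}^2$, we have $K_\gamma\le2H\sum_{k\ge1}k^{-\gamma}$ for $\gamma>1$. This inequality, the proof of (3), and the proof of (7) below remain valid when all sums are restricted to rounds $T_0,\dots,T$. The increments of $\boldsymbol w'-\boldsymbol w''$ and $\boldsymbol w^\star-\boldsymbol w'$ over these rounds thus have mean square at most a constant times $\sum_{t\ge T_0}\eta_t^2(1+\delta_t^2)$. Both sequences, and their sum, are Cauchy in $\|\cdot\|_{\mathbb E}$, so their norms converge. ∎

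Taking $\eta_t$ proportional to $1/(t+t_0)$ with $t_0>0$ gives [1, Prop. IV.2 and Cor. IV.1]. The condition on $\delta_t$ is implicit in [1], whose bound diverges without it.

### D. Discussion

The saving in Theorem IV.1 comes from conditioning on the entire training run. The gradients are then constants and the selections are independent, so the correlations between gradients never appear.

In Theorem IV.2, taking norms before expanding avoids the case analysis over pairs of users and rounds. It also avoids an unjustified step in [1, App. B]. There, two stochastic gradients from different rounds are both replaced by full gradients, although the later iterate depends on the earlier sample.

Like the original results, ours concern a model in which the thresholding error is independent noise. This idealization is needed: Appendix C shows that without it even the inequality in [1, Thm. IV.3] can fail.

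## V. Conclusions

The deviation of MEDU from retraining is a sum of three orthogonal errors. Estimating them separately proves the guarantees of [1], with misprints corrected, using only conditional expectation and elementary norm inequalities. It also gives smaller constants and an exact expression for the cost of compression.

## Appendix

### A. Proof of Theorem IV.1

By (1) and (2), $\boldsymbol w'_{T+1}-\boldsymbol w''_{T+1}=\boldsymbol Y+\boldsymbol Z$, where

$$
\boldsymbol Y:=\sum_t\eta_t\sum_u\Big(p_t^u-\frac1N\Big)\boldsymbol g_t^u,\qquad
\boldsymbol Z:=\sum_t\eta_t\sum_up_t^u\boldsymbol e_t^u .
$$

*1) Selection.* The weights of a round are exchangeable and sum to one. Thus each has mean $1/N$ and variance $q/N-1/N^2=s(N-1)/N^2$, and each row of their covariance matrix sums to zero. It follows that $s\ge0$ and

$$
{\rm Cov}(p_t^u,p_t^v)=\frac sN\Big(\mathbf 1_{\{u=v\}}-\frac1N\Big).
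$$

Given the samples, the rounds contribute independent zero-mean terms to $\boldsymbol Y$. Hence

$$
\|\boldsymbol Y\|_{\mathbb E}^2=\frac sN\sum_t\eta_t^2\Big(\sum_u\|\boldsymbol g_t^u\|_{\mathbb E}^2-\frac1N\Big\|\sum_u\boldsymbol g_t^u\Big\|_{\mathbb E}^2\Big)\le sG^2H.
$$

*2) Decoding.* Let $\mathcal F$ be generated by all samples and selections. It determines the weights, the quantizer inputs, and which blocks are skipped, and it is independent of the dithers and the thresholding noise. Given $\mathcal F$, the error of a quantized block is therefore centered and independent of all other errors, while the errors of skipped blocks obey AS2. So $\mathbb E[\boldsymbol Z\mid\mathcal F]=0$, and

$$
\mathbb E\big[\langle\boldsymbol e^u_{t,m},\boldsymbol e^v_{t',m}\rangle\mid\mathcal F\big]\le
\mathbf 1_{\{u=v\}}\cdot\begin{cases}\delta_t^2+\sigma^2,&t=t',\\ C|t-t'|^{-\zeta},&t\ne t'.\end{cases}
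$$

The weights are nonnegative, and $\mathbb E\sum_up_t^up_{t'}^u$ equals $q$ for $t=t'$ and $1/N$ otherwise. Summing over the $M/L$ blocks gives

$$
\|\boldsymbol Z\|_{\mathbb E}^2\le\frac ML\Big(qD+\frac{CK_\zeta}N\Big).
\tag{6}
$$

Both $\boldsymbol Y$ and $\boldsymbol Z$ have mean zero given the samples. They are orthogonal because $\boldsymbol Y$ is $\mathcal F$-measurable. Adding the two estimates and using $q\le s+1/N$ proves (3).

*3) The constant.* Let $n$ count the draws of a round that differ from $\tilde u$. Without replacement, $\sum_u(p_t^u)^2=1/n\le1/(\bar U-1)$, which gives $s\le S$.

With replacement, $\mathbb E[\sum_u(p_t^u)^2\mid n]=\frac1n+(1-\frac1n)\frac1N$ for $n\ge1$. So $s=\mathbb E[1/n\mid n\ge1]$, where $n$ is binomial with parameters $\bar U$ and $1-1/U$. Now $1/n\le2/(n+1)$, and $2/(n+1)$ is largest at $n=0$. The binomial theorem then gives

$$
s\le\mathbb E\frac2{n+1}=\frac{2\,(1-U^{-\bar U-1})}{(\bar U+1)(1-1/U)}\le\frac2{\bar U-1}=2S.
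$$

If repeated draws are counted only once, the weights are replaced by their conditional means given the selected set. By Jensen's inequality this cannot increase $q$ or $s$. ∎

### B. Proof of Theorem IV.2

Put $\boldsymbol x_t^u:=\frac12(\boldsymbol g_t^u-\boldsymbol g_t^{\star u})$, $\boldsymbol x_t:=\frac1N\sum_u\boldsymbol x_t^u$, and $\boldsymbol X:=\sum_t\eta_t\boldsymbol x_t$. Then $\boldsymbol w^\star_{T+1}-\boldsymbol w'_{T+1}=2\boldsymbol X$. We show that

$$
\|\boldsymbol X\|_{\mathbb E}^2\le G^2H+BK_\beta
\tag{7}
$$

and

$$
\|\boldsymbol X\|_{\mathbb E}^2\le G^2H+\frac{N}{N-1}R.
\tag{8}
$$

These give the first inequality of (5). Averaging them with weights $1/N$ and $1-1/N$ gives the second.

*1) Averaging over users.* By AS4 and AS5, each of the $2N$ vectors $\sum_t\eta_t\boldsymbol g_t^u$ and $-\sum_t\eta_t\boldsymbol g_t^{\star u}$ has mean square at most $G^2H+BK_\beta$. Their average is $\boldsymbol X$, so the triangle inequality gives (7).

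*2) Drift and noise.* Write $\boldsymbol x_t^u=\boldsymbol\mu_t^u+\boldsymbol n_t^u$, where

$$
\boldsymbol\mu_t^u:=\tfrac12\big(\nabla\mathcal L_u(\boldsymbol w_t)-\nabla\mathcal L_u(\boldsymbol w^\star_t)\big)
$$

is the mean of $\boldsymbol x_t^u$ given the samples of earlier rounds. Taking expectations proves (4).

Given the earlier samples, the vectors $\boldsymbol n_t^u$ of round $t$ are centered and independent. Thus the $\boldsymbol n_t^u$ are orthogonal across both users and rounds. The user averages $\boldsymbol\mu_t$ and $\boldsymbol n_t$ consequently satisfy, by AS3 and AS5,

$$
\|\boldsymbol\mu_t\|_{\mathbb E}\le a_t,\qquad
\|\boldsymbol\mu_t\|_{\mathbb E}^2+N\|\boldsymbol n_t\|_{\mathbb E}^2\le\frac1N\sum_u\|\boldsymbol x_t^u\|_{\mathbb E}^2\le G^2.
\tag{9}
$$

Let $P:=\sum_{t=1}^T\eta_ta_t$. Since $\boldsymbol\mu_0=0$, the triangle and Cauchy–Schwarz inequalities give

$$
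\|\boldsymbol X\|_{\mathbb E}^2\le\big(G\sqrt{H/N}+P\big)^2\le G^2H+\frac N{N-1}P^2.
$$

Finally, $R-P^2=\sum_{t=1}^T\eta_ta_t(2\eta_0a_0-\eta_ta_t)$. This proves (8) whenever $\eta_t\le2\eta_0$ for all $t$, which includes every non-increasing schedule.

*3) Other step sizes.* For the remaining schedules we move part of the noise into the drift. Define

$$
b_t:=\eta_t\min\{a_t,G\},\qquad c_t:=\sqrt{(G^2\eta_t^2-b_t^2)/N},\qquad V_t:=\Big(\sum_{r<t}c_r^2\Big)^{1/2},
$$

and $V:=V_{T+1}$. By (9),

$$
\|\eta_t\boldsymbol x_t\|_{\mathbb E}^2\le b_t^2+c_t^2=G^2\eta_t^2-(N-1)c_t^2.
$$

Let $\lambda_t\in[0,1]$ be maximal with $\|\lambda_t\eta_t\boldsymbol n_t\|_{\mathbb E}\le c_t$. Then $\|\eta_t(\boldsymbol x_t-\lambda_t\boldsymbol n_t)\|_{\mathbb E}\le b_t$. For $\lambda_t=1$ this follows from (9). Otherwise $(1-\lambda_t)^2\le1-\lambda_t^2$ bounds the squared norm by $\|\eta_t\boldsymbol x_t\|^2_{\mathbb E}-c_t^2\le b_t^2$.

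The partial sum $\boldsymbol X_t:=\sum_{r<t}\eta_r\boldsymbol x_r$ therefore has $\|\boldsymbol X_t\|_{\mathbb E}\le V_t+\sum_{r<t}b_r$. It is orthogonal to $\boldsymbol n_t$, so

$$
\begin{aligned}
\|\boldsymbol X\|_{\mathbb E}^2&=\sum_t\Big(\|\eta_t\boldsymbol x_t\|_{\mathbb E}^2+2\,\mathbb E\langle\boldsymbol X_t,\eta_t\boldsymbol\mu_t\rangle\Big)\\
&\le G^2H-(N-1)V^2+R+2\sum_tb_tV_t.
\end{aligned}
\tag{10}
$$

For $r<t$, monotonicity of $(a_t)$ gives $b_tc_r\le b_rc_t$, and Cauchy–Schwarz gives $c_rc_t+V_rV_t\le V_{r+1}V_{t+1}\le V^2$. Hence

$$
\Big(\sum_tb_tV_t\Big)^2=\sum_{r<t}\big(b_t^2c_r^2+2b_rb_tV_rV_t\big)\le2\sum_{r<t}b_rb_t(c_rc_t+V_rV_t)\le RV^2.
$$

The last term of (10) is thus at most $2V\sqrt R\le(N-1)V^2+R/(N-1)$, which proves (8). ∎

### C. Two Examples

These examples justify the form of the statements and are not used in the proofs. Both have $M=L=1$ and $w_0=0$. Losses with the prescribed derivatives exist by polynomial interpolation.

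*1) The misprints.* Let $T=5$ and $\eta_t=1/\lambda$ with $\lambda>0$, and give each user one sample. At $0$, the retained losses have derivative $-\lambda$ and the removed loss has derivative $0$. All losses have derivative $-\lambda$ at $t-1/U$ for $t=1,\dots,5$, and derivative $0$ at $1$ and at $6-1/U$.

For $t\ge1$ we get $w_t=\min\{t,6\}-1/U$ and $w_t^\star=1$. Also $w'_6=6$, so ${\rm MII}^{(5)}_{\rm FU}=25$. The gradient assumptions of [1] hold with $G=\lambda$, $B=25\lambda^2$, $\beta=2$, and $\alpha=\nu=1$. One takes $A=6\lambda^2$ for the squared form of AS3 and $A=6\lambda$ for the unsquared form.

The first term of the printed bound equals $24$, and the last is at most $3000/N$. The middle term is proportional to $\lambda$ as printed, to $\lambda^2$ if only the extra $\eta_t$ is removed, and to $1/\lambda$ if only the square is removed. In each case the bound is below $25$ for large $N$ and suitable $\lambda$.

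*2) Independence of the thresholding noise.* Run the actual decoder for two rounds, storing all users, with $\eta_0=\eta_1=1$ and $\delta_1=2$. The removed user has zero gradient. Each retained user has two samples $\xi=\pm1$, with gradients $1$ at $w_0$, $1+\xi$ at $w_1=-N/U$, and $1+2\xi$ at $w_1^\star=-1$.

Every retained gradient of round $1$ is skipped. Its error is $\varepsilon_u-\xi_1^u$, where $\varepsilon_u$ is the quantization error of round $0$. These errors are centered and independent across users, but they depend on the samples. With bars denoting user averages,

$$
w_2^\star-w_2'=-\bar\xi_1,\qquad w_2'-w_2''=2\bar\varepsilon-\bar\xi_1.
$$

Therefore ${\rm MII}^{(1)}_{\rm MEDU}={\rm MII}^{(1)}_{\rm FU}+{\rm Var}^{(1)}_{\rm MEDU}+2/N$.
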